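# Splitting Nondisjunctive Answer Set Programs with Positive Recursion across the Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard splitting theorems require positive recursion to stay inside the parts. We remove this requirement for nondisjunctive first-order theories with intensionality statements. The parts only have to agree on a context that orders their shared atoms, and every stable model has exactly one such context. When finitely many atoms are shared and the parts form a finite tree, one local context per edge suffices. For two ground normal programs with $k$ common atoms, the least possible number of contexts is exactly the number of nonempty chains of subsets of a $k$-element set. Disjunctive programs need doubly exponentially many. As an application, the stable models of a ground normal program, given with a tree decomposition of width $k$, can be counted in time $k!\cdot 2^{O(k)}$ times a polynomial. Under the Strong Exponential Time Hypothesis, $k!$ cannot be replaced by $k^{(1-\varepsilon)k}$, even for deciding whether a stable model exists.

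## Introduction

Splitting describes the stable models of a logic program through the stable models of its parts. Since the work of Lifschitz and Turner (1994), it has served both to organize computation and to prove programs correct. It has been carried over to propositional modules (Oikarinen and Janhunen 2008), first-order formulas (Ferraris et al. 2009) and infinitary formulas (Harrison and Lifschitz 2016). Fandinno and Lierler (2023) introduced *intensionality statements*, which let the cut pass through a predicate, for example at a time threshold. These statements also underlie parametric modules (Fandinno, Lierler, and Schaub 2026). All these results assume *separability*: no cycle of positive dependencies may cross the cut.

Natural programs violate this assumption. The following rules propagate knowledge about fluents forwards and backwards in time:

$$
\begin{aligned}
known(F,T) &\leftarrow observed(F,T) &&(1)\\
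known(F,T+1) &\leftarrow known(F,T),\ not\ \mathit{affected}(F,T) &&(2)\\
known(F,T) &\leftarrow known(F,T+1),\ not\ \mathit{affected}(F,T) &&(3)\\
known(F,T) &\leftarrow law(R,F,T),\ known(G,T):premise(R,G) &&(4)
\end{aligned}
$$

Suppose that all input predicates are empty and that $known(f,T)$ holds at all times. This model is not stable. Yet the atoms on either side of a time threshold can be derived from those on the other side. The conclusion of the Splitting Theorem is false here, so no refinement of the dependency graph can help. The parts must exchange more than truth values. We determine what they must exchange.

- Every nondisjunctive theory can be split if the parts agree on an order of their shared atoms and on who derives each of them. The correspondence with the original stable models is one-to-one, on finite and infinite interpretations (Theorem 1).
- For a finite tree of parts with finitely many shared atoms, the correspondence remains one-to-one when every part sees only its own interfaces (Theorem 2).
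- For ground programs, we find the exact number of contexts that a cut between normal programs needs, and a doubly exponential lower bound for disjunctive ones (Theorem 3). We also characterize when one normal program with private atoms can replace another (Theorem 4).
- Ground normal programs given with a tree decomposition of width $k$ admit counting in time $k!\cdot2^{O(k)}$ times a polynomial, and a one-to-one translation into propositional formulas of treewidth $O(k\log k)$ (Theorem 5). Under the Strong Exponential Time Hypothesis, the leading constant in the exponent of this running time is optimal (Theorem 6).

Ordering atoms to certify stability is an old idea (Ben-Eliyahu and Dechter 1994; Asuncion et al. 2012). The level numberings of Janhunen (2006) are unique, but they count derivation steps in the whole program. Ji et al. (2015) split ground programs at arbitrary sets, using new atoms for the loops that are cut.

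The closest work to ours uses orders on the bags of a tree decomposition. With them, Fichte and Hecher (2019) decide existence with a factor of $2^{O(k\log k)}$. Hecher (2022) obtains a translation of treewidth $O(k\log k)$, and excludes a factor of $2^{o(k\log k)}$ under the Exponential Time Hypothesis. Such orders are local, but a stable model may have many of them, so they do not preserve counts. The translation of Eiter, Hecher, and Kiesel (2021) preserves counts, but its width also depends on how cyclic the program is. To our knowledge, the best published fixed-parameter bounds for counting on all normal programs are doubly exponential in $k$ (Jakl, Pichler, and Woltran 2009; Fichte et al. 2017). The contexts of Theorem 2 are both local and unique.

We first fix terminology and define cuts. We then state the splitting theorems, the results on the size of contexts, and the algorithmic consequences. All proofs follow the references.

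## Preliminaries

**Here-and-there.** We use the many-sorted setting of Fandinno and Lierler (2023). For an interpretation $I$, let $At(I)$ be the set of true ground atoms whose arguments are names of domain elements. We identify a ground atom with the result of evaluating its arguments.

For $\mathcal H\subseteq At(I)$, the pair $\langle\mathcal H,I\rangle$ satisfies an atom if the atom belongs to $\mathcal H$. Equality is evaluated in $I$, and $\bot,\wedge,\vee,\forall,\exists$ are treated as usual. The pair satisfies $F\to G$ if $I\models F\to G$ and the pair satisfies $G$ whenever it satisfies $F$. We write $\models_{ht}$ for this relation and $\neg F$ for $F\to\bot$. It is standard that $\langle\mathcal H,I\rangle\models_{ht}F$ implies $I\models F$, and that $\langle\mathcal H,I\rangle\models_{ht}\neg F$ iff $I\models\neg F$.

**Intensionality statements.** An intensionality statement $\lambda$ gives every predicate symbol $p$ a formula $\lambda^p(\mathbf X)$, which says where $p$ is intensional. The predicates occurring in these formulas must be extensional everywhere. Let $At(I,\lambda)$ consist of the atoms $p(\mathbf d)\in At(I)$ with $I\models\lambda^p(\mathbf d)$.

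A model $I$ of a theory $\Gamma$ is *$\lambda$-stable* if no set $\mathcal H$ with

$$At(I)\setminus At(I,\lambda)\ \subseteq\ \mathcal H\ \subsetneq\ At(I)$$

satisfies $\langle\mathcal H,I\rangle\models_{ht}\Gamma$. Statements $\lambda_0,\dots,\lambda_n$ form a *partition* of $\lambda$ if, for each $p$, the formulas $\lambda_i^p$ are mutually exclusive and their disjunction is equivalent to $\lambda^p$.

**Nondisjunctive theories.** A *body* is built with $\wedge,\vee,\forall,\exists$ from atomic formulas and formulas $\neg F$, where $F$ is arbitrary. A *nondisjunctive theory* is a set of universally closed *rules* $B\to p(\mathbf t)$ and *constraints* $B\to\bot$, where $B$ is a body. This covers choice rules, written $B\wedge\neg\neg p(\mathbf t)\to p(\mathbf t)$. It also covers conditional literals with extensional conditions. For instance, the one in (4) is written $\forall G\,(\neg premise(R,G)\vee known(G,T))$.

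A *ground normal program* is a finite propositional theory of this kind whose bodies are conjunctions of literals $a$, $\neg a$ and $\neg\neg a$. Its stable models are taken with all atoms intensional, and we identify them with sets of atoms.

For a closed body $B$, the set $Sp_I(B)$ of its positive atoms is empty if $I\not\models B$, or if $B$ is a negation or an equality. Otherwise it is $\{B\}$ for an atom, and the union over the immediate subformulas or instances for $\wedge,\vee,\forall,\exists$. A theory *uses* an atom in $I$ if, for some instance $B\to p(\mathbf t)$ of one of its rules with $I\models B$, the atom is $p(\mathbf t)$ or belongs to $Sp_I(B)$.

## Cuts with Shared Atoms

Let $\Gamma=\Gamma_1\cup\dots\cup\Gamma_n$ be a nondisjunctive theory, with $n\ge1$. A partition $\lambda_0,\lambda_1,\dots,\lambda_n$ of $\lambda$ is a *cut for $I$* if $\Gamma_i$ uses no atom of $At(I,\lambda_j)$ whenever $i,j\ge1$ and $i\ne j$. We write

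$$S=At(I,\lambda_0),\qquad P_i=At(I,\lambda_i),\qquad E=At(I)\setminus At(I,\lambda).$$

The atoms of $S$ are *shared*, and those of $P_i$ are *private* to part $i$. Shared atoms may occur in the heads and bodies of all parts, and may depend on each other in any way. Every decomposition of $\Gamma$ has a cut, since we can take $\lambda_0=\lambda$. Cuts with few shared atoms are the useful ones.

In the running example, only $known$ is intensional. Fix a threshold $t$. Obtain $\Gamma_1$ by adding $T<t$ to the bodies of (1)–(4), and $\Gamma_2$ by adding $T\ge t$. Taking $\lambda_0^{known}$, $\lambda_1^{known}$ and $\lambda_2^{known}$ to be $T=t$, $T<t$ and $T>t$ gives a cut for every interpretation with standard arithmetic.

Suppose that $I\models\Gamma_i$. For $X\subseteq S$, there is a least set $D_i(X)\supseteq E\cup X$ with $\langle D_i(X),I\rangle\models_{ht}\Gamma_i$ (Lemma 1 below). Put

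$$cl_i(X)=D_i(X)\cap S.$$

These are the shared atoms that part $i$ derives from $X$. The map $cl_i$ is a closure operator on $S$. We call $X$ *closed under $cl_i$* if $cl_i(X)=X$.

**Proposition 1.** *Given a cut for $I$, the interpretation $I$ is a $\lambda$-stable model of $\Gamma$ iff*

- *(a) $I$ is a $\lambda_i$-stable model of $\Gamma_i$ for all $1\le i\le n$, and*
- *(b) no proper subset of $S$ is closed under all of $cl_1,\dots,cl_n$.*

Condition (a) is already split. The rest of the paper is about splitting (b).

## Splitting Theorem without Separability

We begin with a single context visible to all parts, which can be described in the first-order language. We then distribute the context along a tree.

### Splitting with an Order Context

An *order context* for $I$ consists of sets $by_1,\dots,by_n$ with union $S$, and a relation $\prec$ on $S$ induced by ordinal ranks: $a\prec b$ iff $a$ has smaller rank than $b$. Different atoms may have the same rank. For finite $S$, this just says that $\prec$ is a strict weak order. Intuitively, $a\in by_i$ means that part $i$ derives $a$ from earlier shared atoms.

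To express this in rules, let $a$ and $b$ stand for atoms $p(\mathbf X)$ and $q(\mathbf Y)$ with fresh variables. For all predicate symbols $p,q$ of the original signature we add new predicates, written $a\prec b$, $by_i(a)$ and $der_i(b,a)$. Their arguments are the arguments of the atoms displayed. Abbreviate $\neg\neg(a\wedge\lambda_0^p(\mathbf X))$ by $sh(a)$. For a body $B$, obtain $B^a$ by replacing each atom $q(\mathbf r)$ outside the scope of negation with $der_i(q(\mathbf r),a)$.

The theory $\Gamma_i^+$ consists of $\Gamma_i$ and all formulas

$$
\begin{aligned}
sh(a)\wedge b\prec a &\to der_i(b,a) &&(5)\\
sh(a)\wedge\neg\neg b\wedge\neg\lambda^q(\mathbf Y) &\to der_i(b,a) &&(6)\\
sh(a)\wedge B^a &\to der_i(H,a) &&(7)\\
der_i(b,a)\wedge a\prec b &\to\bot &&(8)\\
\neg\big(by_i(a)\leftrightarrow der_i(a,a)\big) &\to\bot &&(9)
\end{aligned}
$$

where $B\to H$ ranges over the rules of $\Gamma_i$. The statement $\lambda_i^+$ extends $\lambda_i$ by making the predicates $der_i$ intensional and all other new predicates extensional. The construction of $\Gamma_i^+$ does not look at the other parts.

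**Theorem 1 (Splitting with an order context).** *Let $\Gamma=\Gamma_1\cup\dots\cup\Gamma_n$ be a nondisjunctive theory, and let the partition $\lambda_0,\dots,\lambda_n$ of $\lambda$ be a cut for $I$. The following are equivalent:*

- *$I$ is a $\lambda$-stable model of $\Gamma$;*
- *$I$ has an expansion to the new predicates in which $\prec,by_1,\dots,by_n$ form an order context, and which is a $\lambda_i^+$-stable model of $\Gamma_i^+$ for all $1\le i\le n$.*

*When this expansion exists, it is unique.*

In the running example, suppose that nothing is affected and that $f$ is observed at time $t-1$. Let a law at time $t+1$ yield $g$ from $f$, and a law at time $t-1$ yield $h$ from $g$. Writing $f$ for $known(f,t)$, and similarly for $g$ and $h$, the context of the stable model is

$$f\prec g\prec h,\qquad by_1=\{f,h\},\qquad by_2=\{g\}.$$

The unstable model from the introduction has no context, because neither part derives $f$ from the empty set.

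### Splitting along a Tree

If we cut the running example at many time points, an order context compares atoms at distant times. We would prefer a separate context for each time point, with a size independent of the horizon.

Assume that $S$ is finite. A *tree layout* of a cut is a rooted tree on $\{1,\dots,n\}$ with sets $S_i\subseteq S$ such that

- $S_i$ contains all shared atoms used by $\Gamma_i$, and
- for every $a\in S$, the nodes $i$ with $a\in S_i$ form a nonempty connected subtree.

The *interface* of a node $j$ with parent $i$ is $K_j=S_i\cap S_j$. The interface of the root is empty. A *dialogue* on a set $K$ is a sequence

$$Q_1\subseteq R_1\subsetneq Q_2\subseteq R_2\subsetneq\dots\subsetneq Q_m\subseteq R_m=K,\qquad m\ge1.$$

We call $Q_s$ a *question* and $R_s$ its *reply*. The parent asks what follows from $Q_s$, and the child answers for its whole subtree. Dialogues play the role of crossing sequences in automata theory (Hennie 1965). See Geffert and Okhotin (2014) for a related nondeterministic simulation of two-way alternating automata.

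Give every node a dialogue on its interface. Part $i$ *accepts* if $I$ is a $\lambda_i$-stable model of $\Gamma_i$ and the following test succeeds. Start with $X=\emptyset$, and process the pairs $(Q,R)$ of the dialogue of $i$ in order.

1. Add $Q$ to $X$.
2. Replace $X$ by $cl_i(X)$.
3. Call a child $j$ *pending* if nothing has been read from its dialogue, or if $X\cap K_j$ differs from the last reply read from it. If there is a pending child, take the first one, $j$, and read the next pair $(Q',R')$ of its dialogue. Fail unless this pair exists and $Q'=X\cap K_j$. Then add $R'$ to $X$ and return to step 2.
4. When no child is pending, fail unless $R=X\cap K_i$.

After the last pair, fail unless $X=S_i$. The test involves only $cl_i$ and the dialogues on the edges at node $i$.

**Theorem 2 (Splitting along a tree).** *Let $\Gamma=\Gamma_1\cup\dots\cup\Gamma_n$ be a nondisjunctive theory. Consider a cut for $I$ with finitely many shared atoms, and a tree layout of this cut. The following are equivalent:*

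- *$I$ is a $\lambda$-stable model of $\Gamma$;*
- *the nodes can be given dialogues so that every part accepts.*

*When these dialogues exist, they are unique.*

In the example above, with $\Gamma_1$ at the root, the dialogue of $\Gamma_2$ has $Q_1=\{f\}$, $R_1=\{f,g\}$ and $Q_2=R_2=\{f,g,h\}$.

## The Exact Price of a Cut

Fix a set $K$ of $k\ge1$ propositional atoms. A *module* is a finite ground program. Its atoms outside $K$ are *private*, and modules are combined only when their private atoms are disjoint. An interpretation of a module is a set of atoms taken from $K$ and its private atoms.

A *splitting scheme* for a class of modules consists of a set of contexts and two acceptance relations, one for each side. Each relation holds between pairs $(\Pi,I)$ and contexts. We require that some context be accepted by $(\Pi_1,I_1)$ on the first side and by $(\Pi_2,I_2)$ on the second iff

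$$I_1\cap K=I_2\cap K\quad\text{and}\quad I_1\cup I_2\text{ is a stable model of }\Pi_1\cup\Pi_2.$$

Thus contexts also carry the truth values on $K$. Acceptance need not be computable. The scheme is *one-to-one* if the two sides never accept more than one common context.

By a *chain* we mean a nonempty family $X_1\subsetneq\dots\subsetneq X_m$ of subsets of $K$. Let $Ch(k)$ be the number of chains. Its first values are $3,11,51,299$, and $Ch(k)=k!\cdot2^{O(k)}$.

**Theorem 3 (Number of contexts).** *Normal modules have a one-to-one splitting scheme with $Ch(k)$ contexts. Every splitting scheme for normal modules, one-to-one or not, has at least $Ch(k)$ contexts. Every splitting scheme for disjunctive modules has at least $2^{2^k-1}$ contexts.*

Any fixed list of relations on $k$ shared atoms takes only $2^{k^{O(1)}}$ values. Hence no context of the kind used in Theorem 1 can serve all disjunctive programs.

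## Strong Equivalence with Private Atoms

Chains also describe everything that other normal programs can observe about a normal module. Say that $(\Pi,I)$ *admits* a chain $c$ if

- $I$ is a stable model of $\Pi$ when the atoms of $K$ are extensional,
- the greatest member of $c$ is $I\cap K$, and
- every member of $c$ is $\mathcal H\cap K$ for some $\mathcal H$ with $\langle\mathcal H,I\rangle\models_{ht}\Pi$.

Let $\#(\Pi,c)$ be the number of interpretations $I$ such that $(\Pi,I)$ admits $c$.

Normal modules $\Pi$ and $\Pi'$ are *interchangeable* if, for every normal module $\Delta$ and every interpretation $J$ of $\Delta$, the programs $\Pi\cup\Delta$ and $\Pi'\cup\Delta$ have equally many stable models that restrict to $J$. This is a version, for normal $\Delta$, of visible strong equivalence (Bomanson, Janhunen, and Niemelä 2020).

**Theorem 4 (Replacement).** *For normal modules $\Pi_1,\dots,\Pi_n$, the number of stable models of their union is*

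$$\sum_{c}(-1)^{|c|-1}\prod_{i=1}^n\#(\Pi_i,c),$$

*where $c$ ranges over chains. Normal modules $\Pi$ and $\Pi'$ are interchangeable iff $\#(\Pi,c)=\#(\Pi',c)$ for every chain $c$.*

Chains are the finite linear Kripke models over $K$, and those with at most two members are the interpretations of here-and-there. Without private atoms, these short chains determine all the numbers $\#(\Pi,c)$. We then recover, for normal programs, the characterization of strong equivalence by Lifschitz, Pearce, and Valverde (2001).

With private atoms, longer chains matter. Let $K=\{a,b\}$, and start from

$$u\leftarrow not\ not\ u\qquad a\leftarrow b\qquad \leftarrow not\ a\qquad\leftarrow not\ b.$$

Obtain $\Pi$ by adding $a\leftarrow u$ and $b\leftarrow u$. Obtain $\Pi'$ by adding $a\leftarrow not\ u$ and $b\leftarrow a,u$. The two modules have the same counts for all chains with at most two members. They differ on $\emptyset\subsetneq\{a\}\subsetneq\{a,b\}$, and indeed only $\Pi$ has a stable model.

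## Counting Stable Models

A *tree decomposition* of a ground program is a tree with a bag of atoms at each node. The atoms of each rule or constraint must lie in one bag, and the bags containing any given atom must form a nonempty connected subtree. The *width* is the largest bag size minus one. Below, $N$ is the total size of the program and the decomposition.

**Theorem 5 (Counting and translation).** *Let a ground normal program be given with a tree decomposition of width at most $k$, where $k\ge2$.*

- *Its stable models can be counted in time $k!\cdot2^{O(k)}\cdot N^{O(1)}$. More generally, given weights $w(a),\bar w(a)$ in a commutative semiring whose operations count as single steps, the same bound holds for computing*
$$\sum_{I\text{ stable}}\ \prod_{a\in I}w(a)\prod_{a\notin I}\bar w(a).$$
- *In polynomial time, one can construct a CNF formula of treewidth $O(k\log k)$ such that restriction to the atoms of the program is a bijection from its models onto the stable models.*

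Suitable semirings give probabilities and the number of stable models of minimum cost. The theorem also applies to head-cycle-free disjunctive programs. For these, shifting head atoms into the body preserves the stable models (Ben-Eliyahu and Dechter 1994), and it preserves the decomposition.

The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi 2001) states that there is no $\delta>0$ such that, for every $d$, satisfiability of $d$-CNF formulas with $\nu$ variables can be decided in time $O(2^{(1-\delta)\nu})$.

**Theorem 6 (Optimality).** *Assume SETH, and let $\varepsilon>0$. No algorithm decides in time $k^{(1-\varepsilon)k}\cdot N^{O(1)}$ whether a ground normal program, given with a tree decomposition of width $k$, has a stable model. This holds even when the tree is a path.*

Under SETH, counting and deciding therefore have the same optimal dependence on the width, namely $k^{(1+o(1))k}$.

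## Conclusions

For nondisjunctive theories, separability can be traded for a context on the shared atoms, and no stable model is lost or duplicated in the trade. For two ground normal programs, the price is exactly one chain of subsets of the interface. Along a tree it stays within a factor of $2^{O(k)}$ of that number of contexts per interface, which gives the counting algorithm. Theorem 3 rules out comparable contexts for arbitrary disjunctive programs. Our local contexts cover finite trees only. For an infinite time line, some further condition is needed to exclude derivations that are postponed forever, and we leave this case open.

## Closed Sets of Atoms

Let $I$ be a model of a nondisjunctive theory $\Gamma$. A set $\mathcal H\subseteq At(I)$ is *$\Gamma$-closed* if it contains the head of every rule instance whose body is satisfied by $\langle\mathcal H,I\rangle$.

**Lemma 1.**

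1. *$\langle\mathcal H,I\rangle\models_{ht}\Gamma$ iff $\mathcal H$ is $\Gamma$-closed.*
2. *Every subset of $At(I)$ has a least $\Gamma$-closed superset.*
3. *Whether $\mathcal H$ is $\Gamma$-closed depends only on which of the atoms used by $\Gamma$ it contains.*

*Proof.* The model $I$ satisfies no instance of the body of a constraint, so neither does $\langle\mathcal H,I\rangle$. Claim 1 now follows from the clause for implication.

By induction on a closed body $B$, the condition $\langle\mathcal H,I\rangle\models_{ht}B$ is monotone in $\mathcal H$ and depends only on $\mathcal H\cap Sp_I(B)$. Indeed, it is always false if $I\not\models B$, and it is independent of $\mathcal H$ for negations and equalities. The other cases are immediate. This gives claim 3. Monotonicity shows that intersections of closed sets are closed. Since $At(I)$ is closed, claim 2 follows. ∎

By claim 3, every atom of $D_i(X)\setminus(E\cup X)$ is used by $\Gamma_i$, since otherwise it could be removed. In particular,

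$$D_i(X)\subseteq E\cup S\cup P_i.\tag{10}$$

**Proof of Proposition 1.** Both sides imply $I\models\Gamma$, so assume this. By Lemma 1(3), the least $\Gamma_i$-closed superset of $At(I)\setminus P_i$ is $D_i(S)\cup\bigcup_{j\ne i}P_j$. Hence (a) says that $P_i\subseteq D_i(S)$ for all $i$.

Suppose that $I$ is $\lambda$-stable. Let $X\subseteq S$ be closed under all $cl_i$, and put $\mathcal H=\bigcup_iD_i(X)$. By (10),

$$\mathcal H\cap(E\cup S\cup P_i)=D_i(X).$$

So $\mathcal H$ is $\Gamma_i$-closed for every $i$, and stability gives $\mathcal H=At(I)$. Thus $X=S$ and $P_i\subseteq D_i(S)$. This proves (b). It also proves (a), because $S$ itself is closed under all $cl_i$.

Conversely, assume (a) and (b), and let $\mathcal H\supseteq E$ be $\Gamma$-closed. For $X=\mathcal H\cap S$ we have $D_i(X)\subseteq\mathcal H$. So $X$ is closed under all $cl_i$, and $X=S$ by (b). Then $P_i\subseteq D_i(S)\subseteq\mathcal H$ by (a). Hence $\mathcal H=At(I)$. ∎

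## Proof of the Splitting Theorem with an Order Context

For $a\in S$, write ${\downarrow}a=\{b\in S\mid b\prec a\}$.

**Lemma 2.** *Let $J$ be an expansion of $I$ in which $\prec,by_1,\dots,by_n$ form an order context. Then $J$ is a $\lambda_i^+$-stable model of $\Gamma_i^+$ iff the following conditions hold:*

1. *$I$ is a $\lambda_i$-stable model of $\Gamma_i$;*
2. *$der_i(b,a)$ is true in $J$ exactly when $a\in S$ and $b\in D_i({\downarrow}a)$;*
3. *for $a\in S$, no $b\in cl_i({\downarrow}a)$ satisfies $a\prec b$;*
4. *for $a\in S$, we have $a\in by_i$ iff $a\in cl_i({\downarrow}a)$.*

*Proof.* Both sides imply $I\models\Gamma_i$. The new predicates do not occur in $\Gamma_i$, and the old ones occur in (5)–(7) only under negation. By Lemma 1, stability of $J$ therefore amounts to three requirements:

- condition 1 holds;
- $der_i$ is the least relation closed under (5)–(7), with $\prec$ and the negated formulas evaluated in $J$;
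- $J$ satisfies (8) and (9).

Rules (5)–(7) derive nothing for $a\notin S$. Fix $a\in S$, and regard them as conditions on the set $Y=\{b\mid der_i(b,a)\}$. Rules (5) and (6) say that $Y\supseteq{\downarrow}a\cup E$. Each instance of $B^a$ is a monotone condition on $Y$, and for $Y\subseteq At(I)$ it says that $\langle Y,I\rangle\models_{ht}B$. The set $At(I)$ satisfies all three rules. So the least solution lies inside $At(I)$ and equals $D_i({\downarrow}a)$. Thus the second requirement is condition 2. Given this, (8) and (9) are conditions 3 and 4. ∎

**Proof of Theorem 1.** Define $Z_0=\emptyset$ and $Z_{\alpha+1}=\bigcup_icl_i(Z_\alpha)$, taking unions at limit ordinals. This sequence increases to the least set closed under all $cl_i$. Hence (b) holds iff the sequence reaches $S$.

Suppose that $I$ is $\lambda$-stable, so that (a) and (b) hold. Give $a\in S$ as its rank the least $\alpha$ with $a\in Z_{\alpha+1}$. An atom of rank $\alpha$ then has ${\downarrow}a=Z_\alpha$. Condition 3 of Lemma 2 holds because $cl_i(Z_\alpha)\subseteq Z_{\alpha+1}$. Define $der_i$ and $by_i$ by conditions 2 and 4. The sets $by_i$ cover $S$ by the definition of $Z_{\alpha+1}$. Lemma 2 shows that this expansion is as required.

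Conversely, take any expansion as in the theorem. Lemma 2 gives (a). We may assume that the ranks in use are exactly the ordinals below some $\gamma$. Let $W_\alpha$ be the set of atoms of rank less than $\alpha$.

For $\alpha<\gamma$, there are atoms of rank $\alpha$, and each of them has ${\downarrow}a=W_\alpha$. Condition 3 gives $\bigcup_icl_i(W_\alpha)\subseteq W_{\alpha+1}$. Condition 4 and the covering property give the reverse inclusion. By transfinite induction, $W_\alpha=Z_\alpha$ for all $\alpha\le\gamma$. In particular $Z_\gamma=S$, so (b) holds and $I$ is $\lambda$-stable.

The equalities $W_\alpha=Z_\alpha$ determine $\prec$. Conditions 2 and 4 then determine the other new predicates. ∎

## Proof of the Splitting Theorem for Trees

Both statements of Theorem 2 imply (a), so we assume it throughout this section. By Lemma 1(3), $cl_i$ maps subsets of $S_i$ to subsets of $S_i$. Moreover, a set $Y\subseteq S$ is closed under $cl_i$ iff $Y\cap S_i$ is.

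Let $U_i$ be the union of the sets $S_h$ over the subtree rooted at $i$. For $X\subseteq U_i$, let $C_i(X)\subseteq U_i$ be the least superset of $X$ closed under all operators $cl_h$ of this subtree. A dialogue on $K_i$ is *truthful* if each of its pairs $(Q,R)$ satisfies $R=C_i(Q)\cap K_i$.

**Lemma 3.** *Let $X\subseteq S_i$ be closed under $cl_i$, and suppose that $C_j(X\cap K_j)\cap K_j=X\cap K_j$ for every child $j$ of $i$. Then*

$$C_i(X)\cap S_i=X\qquad\text{and}\qquad C_i(X)\cap U_j=C_j(X\cap K_j)\ \text{ for every child }j.$$

*Proof.* By connectedness, $U_j\cap S_i=K_j$, and $U_j\cap U_{j'}\subseteq S_i$ for distinct children $j,j'$. Put $Y=X\cup\bigcup_jC_j(X\cap K_j)$. These facts and the hypothesis give $Y\cap S_i=X$, and then $Y\cap U_j=C_j(X\cap K_j)$. So $Y$ is closed under every operator of the subtree. Since $X\subseteq Y\subseteq C_i(X)$, we have $Y=C_i(X)$. ∎

**Lemma 4.** *Fix a dialogue on $K_i$. The proper descendants of $i$ can be given dialogues so that all parts in the subtree of $i$ accept iff the fixed dialogue is truthful and $C_i(K_i)=U_i$. There is at most one way to do so.*

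*Proof.* We use induction on the height of $i$. Consider the *ideal run* of the test at $i$. In this run, step 3 does not read from a dialogue. It puts the question $Q'=X\cap K_j$ and receives the reply $C_j(Q')\cap K_j$. The checks in step 4 and at the end are ignored. Every new question to a child properly contains that child's last reply, so the run terminates.

While a pair $(Q,R)$ is processed, we have $Q\subseteq X\subseteq C_i(Q)$ from step 1 onwards, because the earlier questions are contained in $Q$. When step 4 is reached, $X$ is closed under $cl_i$, and each $X\cap K_j$ equals the last reply of $j$. Thus Lemma 3 applies, and

$$X=C_i(Q)\cap S_i,\qquad C_i(Q)\cap U_j=C_j(X\cap K_j).\tag{11}$$

Hence all checks in step 4 would succeed iff the dialogue of $i$ is truthful. In that case its last question $Q$ satisfies $C_i(Q)=C_i(K_i)$. Applying (11) to the final value of $X$ then gives

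$$C_i(K_i)=U_i\quad\text{iff}\quad X=S_i\text{ and }C_j(K_j)=U_j\text{ for every child }j.\tag{12}$$

Suppose that all parts in the subtree accept. By induction, the dialogues of the children are truthful, and $C_j(K_j)=U_j$. So the actual test at $i$ follows the ideal run. Since it succeeds, the dialogue of $i$ is truthful, and (12) gives $C_i(K_i)=U_i$.

The last reply read from a child $j$ is $S_i\cap K_j=K_j$, so its dialogue has been read to the end. The dialogues of the children are therefore the ones recorded by the ideal run. By induction, those of the lower nodes are unique as well.

Conversely, suppose that the dialogue of $i$ is truthful and $C_i(K_i)=U_i$. By (12), the ideal run ends with $X=S_i$, and $C_j(K_j)=U_j$ for every child. Each child is asked at least once, and its last reply is $K_j$. So its recorded questions and replies form a truthful dialogue. Part $i$ accepts these dialogues, and the induction hypothesis extends them to the lower nodes. ∎

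**Proof of Theorem 2.** The only dialogue at the root $r$ is $(\emptyset,\emptyset)$, and it is truthful. By Lemma 4, accepted dialogues exist iff $C_r(\emptyset)=S$, and they are then unique. This equality is condition (b). Apply Proposition 1. ∎

## Proofs of the Results on Chains

For normal modules we apply Proposition 1 with the true atoms of $K$ as the shared atoms. The operator $cl_i$ and the $i$-th conjunct of (a) depend only on $(\Pi_i,I_i)$. The lower bounds use the fooling set method (Kushilevitz and Nisan 1997).

**Proof of Theorem 3.** *Upper bound.* The contexts are the chains $X_1\subsetneq\dots\subsetneq X_m$. Put $X_0=\emptyset$, noting that $X_1$ may also be empty. Odd indices belong to side 1 and even indices to side 2. Side $i$ accepts if

- $I_i$ is a stable model of $\Pi_i$ with $K$ extensional,
- $I_i\cap K=X_m$, and
- $X_j=cl_i(X_{j-1})$ for each index $1\le j\le m$ belonging to side $i$.

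If both sides accept, every set closed under both operators contains each $X_j$, so (a) and (b) hold. Conversely, assume (a) and (b), and apply $cl_1$ and $cl_2$ alternately to $X_0$. If $X_{j+1}=X_j$ with $j\ge1$, then $X_j$ is closed under both operators and equals $S$. So the sequence $X_1,X_2,\dots$ increases strictly until it reaches $S$. This is the only chain accepted by both sides.

*Lower bound for normal modules.* For a chain $c$, let $\Pi_i(c)$ consist of the rules $\bigwedge X_{j-1}\to a$, where $a\in X_j$ and $j$ belongs to side $i$. The least model of $\Pi_1(c)\cup\Pi_2(c)$ is $X_m$. So $(\Pi_1(c),X_m)$ and $(\Pi_2(c),X_m)$ accept a common context. Choose one for every chain.

Suppose that distinct chains $c$ and $c'$ receive the same context. Then they have the same greatest member $S$, and $S$ is the least model of both $\Pi_1(c)\cup\Pi_2(c')$ and $\Pi_1(c')\cup\Pi_2(c)$. Since both chains end at $S$, there is a first index $j$ with $X_j\ne X'_j$. By symmetry, assume $X'_j\not\subseteq X_j$. Consider the union in which the side owning $j$ comes from $c$ and the other side from $c'$.

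Its rules of index at most $j$ have their heads in $X_j$. A later rule from $c$ has index at least $j+2$, so its body contains $X_{j+1}\not\subseteq X_j$. A later rule from $c'$ has a body containing $X'_j\not\subseteq X_j$. Hence $X_j$ is a model of this union. It is a proper subset of $S$, which is a contradiction.

*Lower bound for disjunctive modules.* Let $\mathcal F$ be a family of proper subsets of $K$, and let $\overline{\mathcal F}$ consist of the other proper subsets. Let $\Pi(\mathcal F)$ have the rule

$$\bigwedge X\to\bigvee(K\setminus X)$$

for each $X\in\overline{\mathcal F}$. Its models are $K$ and the members of $\mathcal F$. The stable models of a program without negation are its minimal models. So $K$ is a stable model of $\Pi(\mathcal F)\cup\Pi(\mathcal G)$ iff $\mathcal F\cap\mathcal G=\emptyset$.

For each $\mathcal F$, choose a context accepted by $(\Pi(\mathcal F),K)$ and $(\Pi(\overline{\mathcal F}),K)$. If $\mathcal F$ and $\mathcal G$ receive the same context, then $\mathcal F\cap\overline{\mathcal G}=\mathcal G\cap\overline{\mathcal F}=\emptyset$, so $\mathcal F=\mathcal G$. There are $2^{2^k-1}$ families. ∎

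The next proof uses a cancellation over chains that is familiar from the theory of Möbius functions (Rota 1964).

**Proof of Theorem 4.** Let $I_1,\dots,I_n$ have the same intersection $S$ with $K$. We claim that

$$\sum_{c\text{ admitted by all }(\Pi_i,I_i)}(-1)^{|c|-1}=\begin{cases}1&\text{if }\bigcup_iI_i\text{ is a stable model of }\bigcup_i\Pi_i,\\0&\text{otherwise.}\end{cases}\tag{13}$$

If (a) fails, the sum is empty. Assume (a). A set $X\subseteq S$ has the form $\mathcal H\cap K$ with $\langle\mathcal H,I_i\rangle\models_{ht}\Pi_i$ iff it is closed under $cl_i$. So the sum ranges over the chains with greatest member $S$ whose members are closed under all $cl_i$.

Let $Z$ be the least set closed under all $cl_i$. If $Z=S$, the only such chain is $\{S\}$. Otherwise, inserting or deleting $Z$ pairs off these chains with opposite signs. Proposition 1 gives (13). Tuples that disagree on $K$ admit no common chain, so summing over all tuples proves the counting formula.

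Now fix $\Delta$ and $J$. By (13), the number of stable models of $\Pi\cup\Delta$ that restrict to $J$ is

$$\sum_{c\text{ admitted by }(\Delta,J)}(-1)^{|c|-1}\#(\Pi,c).\tag{14}$$

Hence modules with the same numbers $\#(\Pi,c)$ are interchangeable.

For the converse, let $d$ be a chain with greatest member $S$. Let $\Delta$ contain the atoms of the least member of $d$ as facts. Let it also contain $b\to a$ whenever $a,b\in S$ and every member of $d$ containing $b$ contains $a$. The $\Delta$-closed subsets of $S$ are exactly the members of $d$. For $J=S$, the sum (14) therefore ranges over the chains $c\subseteq d$ that contain $S$. The term for $d$ has coefficient $\pm1$, and all other terms concern shorter chains. Induction on $|d|$ shows that interchangeable modules have the same value $\#(\Pi,d)$. ∎

## Proofs of the Results on Counting

**Lemma 5.** *Let node $i$ have at most two children, and let $s=|S_i|$. The tuples of dialogues on which its test succeeds belong to an explicit list of at most $s!\cdot4^{3(s+1)}$ candidates.*

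*Proof.* The values of $X$ during a successful test increase. They are therefore prefixes of one linear order of $S_i$. Every question and reply in the dialogue of $i$ or of a child is the intersection of such a value with the corresponding interface. This is checked directly for the replies of $i$ and the questions to its children. A question $Q$ to $i$ equals $X\cap K_i$ just after step 1, since it contains the preceding reply. A reply $R'$ from $j$ equals $X\cap K_j$ just after it is added, since it contains $Q'$.

Within a dialogue, the questions increase strictly, and so do the replies. A dialogue is thus determined by the order and two sets of prefixes. There are $s!$ orders, $s+1$ prefixes and at most three dialogues. ∎

**Proof of Theorem 5.** Root the decomposition and assign every rule and constraint to a bag containing its atoms. By copying bags, arrange that each node has at most two children and at most one rule or constraint. Let $V_i$ be the bag and $\Gamma_i$ the program at node $i$. Declare all atoms shared. For every interpretation $I$, the sets $S_i=I\cap V_i$ form a tree layout, and (a) just says that $I\models\Gamma_i$ for all $i$.

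*Counting.* A *row* at node $i$ is a set $S_i\subseteq V_i$ satisfying $\Gamma_i$, together with dialogues for its incident edges on which the test succeeds. The dialogue for the edge to a neighbour $j$ is on $S_i\cap V_j$. By Lemma 5, there are $k!\cdot2^{O(k)}$ rows, and they can be listed without repetitions in that time.

Choose one row at each node so that neighbours have the same dialogue on their common edge. The last set of that dialogue shows that they agree on $V_i\cap V_j$. By connectedness, the sets $S_i$ come from a single interpretation. By Theorem 2, such choices of rows correspond one-to-one to the stable models.

Charge the weight of each atom to the highest bag containing it. Working upwards, compute a value for every node and every dialogue on its interface. This value is a sum over the rows with that dialogue. The term for a row is the product of its charged weights and the values of its dialogues at the children. By distributivity, the value at the root is the required sum. Each row takes $O(k)$ semiring operations and a bounded number of table accesses. For plain counting, all integers involved have polynomially many bits.

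*Translation.* Encode the dialogue on an edge $\{i,j\}$ by giving, for each atom of $V_i\cap V_j$, the position of the first set containing it, or $0$ if there is none. These numbers determine the sets. They also determine the length, since the largest position is $2m-1$ or $2m$, and $m=1$ if all positions are $0$. As $m\le k+2$, the code has $O(k\log k)$ bits.

At node $i$ we must check that the codes describe dialogues on the right sets, that $\Gamma_i$ holds, and that the test succeeds. The program $\Gamma_i$ has a description of $O(k)$ bits relative to its bag. A deterministic Turing machine performs this check in space $O(k\log k)$ and time polynomial in $k$. Its computation table gives a circuit with polynomially many layers of $O(k\log k)$ gates, where wires stay within a layer or join consecutive layers.

Introduce a variable for each gate, add clauses defining its value, and require the output to be true. The gate variables are determined by the atoms and the codes. By Theorem 2, the conjunction of these formulas has exactly one model for each stable model, and no others.

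Finally, enlarge each bag $V_i$ by the codes on its incident edges. Attach to it a path of bags, each containing these variables and two consecutive layers of its circuit. This is a tree decomposition of the formula of width $O(k\log k)$. ∎

The last proof stores values as positions in a derivation order, in the spirit of Bonamy et al. (2018) and Hecher (2022). It lets these values drift in one direction and repeats all checks until they stop changing, a device due to Lokshtanov, Marx, and Saurabh (2018).

**Proof of Theorem 6.** Suppose that such an algorithm exists, with $0<\varepsilon<1$. Fix $d$, and take a $d$-CNF formula $\varphi$ with $\nu$ variables and $M\ge1$ distinct nonempty clauses. For large $\nu$, put

$$\ell=\lfloor(1-\varepsilon/2)\log_2\nu\rfloor,\qquad q=2^\ell,\qquad g=\lceil\nu/\ell\rceil.$$

Divide the variables into $g$ groups of size at most $\ell$. For each group, fix a map from the *values* $1,\dots,q$ onto its truth assignments.

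*The program.* There are $L=Mgq$ steps, divided into $gq$ rounds. Each round goes through all clauses, one per step. An *option* at step $s$ is a pair $o=(i,v)$ such that value $v$ of group $i$ makes some literal of the current clause true. Each step has between $1$ and $dq$ options.

The program has the facts $r_1$, $x_{i,0}$ and $y_{v,0}$, for all groups $i$ and values $v$. For every step $s$ and every option $o=(i,v)$ at that step, it has the rules

$$
\begin{aligned}
c_{s,o}&\leftarrow not\ c_{s,o_1},\dots,not\ c_{s,o_h}\\
x_{i,s}&\leftarrow c_{s,o},\ x_{i,s-1},\ r_v\\
y_{v,s}&\leftarrow c_{s,o},\ y_{v,s-1},\ x_{i,s}\\
x_{i',s}&\leftarrow c_{s,o},\ x_{i',s-1}&&(i'\ne i)\\
y_{v',s}&\leftarrow c_{s,o},\ y_{v',s-1}&&(v'\ne v),
\end{aligned}
$$

where $o_1,\dots,o_h$ are the other options at step $s$. Finally, it has

$$r_{v+1}\leftarrow r_v,\ y_{v,L}\quad(1\le v\le q),\qquad\qquad\leftarrow not\ r_{q+1}.$$

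The rules for the atoms $c_{s,o}$ select exactly one option per step. After the selection, each other atom has exactly one rule left, and these rules contain no negation. So a stable model exists iff some selection makes $r_{q+1}$ derivable.

*Correctness.* Suppose that values $v_1,\dots,v_g$ satisfy $\varphi$. At every step, select an option of the form $(i,v_i)$. If $r_v$ is derivable, then so are all $x_{i,s}$ with $v_i=v$, then all $y_{v,s}$, and then $r_{v+1}$. By induction, $r_{q+1}$ is derivable.

Conversely, suppose that a selection makes $r_{q+1}$ derivable, and hence every $r_v$. Assume that $(i,v)$ is selected at step $s$, and $(i,v')$ at a later step $s'$, with $v'<v$. In the sequence

$$r_v,\quad x_{i,s},\quad x_{i,s'},\quad y_{v',s'},\quad y_{v',L},\quad r_{v'+1},\quad r_v,$$

each atom equals its predecessor or requires it to be derived first. The latter holds for $x_{i,s}$, so $r_v$ would have to be derived before itself. Hence the values selected for a group never decrease.

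At most $g(q-1)$ steps therefore select for a group a value different from its previous one. Some round contains no such step. Within this round, each group is selected with at most one value, and these values satisfy all clauses.

*Width.* For every step $s$ and every group $i$, in this order, form a bag containing

$$x_{1,s},\dots,x_{i,s},\qquad x_{i,s-1},\dots,x_{g,s-1},$$

together with all atoms $r_v$, $c_{s,o}$, $y_{v,s-1}$ and $y_{v,s}$. These bags form a path decomposition. Since $q\le\nu^{1-\varepsilon/2}$ and $d$ is fixed, its width satisfies

$$k\le g+(d+3)q+1=(1+o(1))\frac{\nu}{(1-\varepsilon/2)\log_2\nu}.$$

The program and the decomposition have polynomial size, and $k\le\nu$ for large $\nu$. The assumed algorithm thus decides $\varphi$ in time $2^{(\theta+o(1))\nu}$, where

$$\theta=\frac{1-\varepsilon}{1-\varepsilon/2}<1-\frac{\varepsilon}{2}.$$

This bound holds for every $d$, contradicting SETH. ∎
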